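# Zero Entropy: Characterizing Learnability in Non-Stationary Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which changing environments admit sublinear dynamic regret under noisy bandit feedback. Known conditions, such as few switches, small variation or seasonality, are sufficient but not necessary. We give a necessary and sufficient condition for every shift-invariant equicontinuous class of reward sequences, and for every stationary prior, on a compact action space. Sublinear regret is possible exactly when near-optimal actions can be described with a vanishing number of bits per round. A single algorithm, which knows nothing about the model, attains it in all such cases. For Gaussian process priors, with separable or non-separable kernels, the condition says that the difference between any two actions has a singular spectral measure. We also find the exact quantitative form of the converse for finitely many arms: polynomially sublinear regret implies a description of length $O(T/\log^*T)$, and the iterated logarithm in our finite-horizon bound cannot be improved.

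## 1 Introduction

Many systems make repeated decisions in a world that keeps changing. A router picks paths while congestion moves, and a retailer sets prices while demand follows seasons and fashions. Non-stationary bandits model these tasks. Performance is measured by dynamic regret, the loss against the best action of each round. Sublinear regret is known to be attainable under rare switches (Auer et al., 2002), slow drift (Besbes et al., 2014) and periodicity (Chen et al., 2020). These results leave a basic question open: *which changing worlds are learnable?*

Entropy is a natural candidate for the answer. Min and Russo (2023) showed that regret is sublinear if the optimal action process has zero entropy rate. There is a good reason to doubt the converse. Consider two routes whose travel times share a large common component, and suppose that today's common component announces which route will be faster tomorrow. A driver reads the announcement for free, on either route. If it is protected by an error-correcting code, the best route can carry fresh information at a constant rate while the regret per round is as small as we like. So no positive function of the entropy rate is a lower bound on regret.

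In this work we prove that the converse nevertheless holds. Announcements can make the regret per round small, but they cannot make it vanish. To defeat the noise, the world would have to repeat them on infinitely many time scales, and noisy observations have only a finite capacity to divide among those scales.

We make three contributions.

1. We characterize learnability by zero entropy, in both the minimax and the Bayesian settings, and give one algorithm that learns every learnable model (Theorem 1).
2. We settle when time-varying Bayesian optimization can have vanishing regret, a question raised by Bardou and Thiran (2025), for all time-stationary Gaussian priors with continuous paths (Theorem 2).
3. We show that the worst-case relation between regret and entropy is governed by the iterated logarithm, with matching bounds (Theorem 3).

## 2 Framework

### 2.1 Problem Statement

The action space $\mathcal A$ is a compact metric space, possibly finite. An environment is a sequence $f=(f_t)_{t\ge1}$ of continuous functions on $\mathcal A$, and $\|\cdot\|$ is the supremum norm. In round $t$ the learner chooses $A_t$ and observes
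$$y_t=f_t(A_t)+\xi_t,$$
where the $\xi_t\sim N(0,\sigma^2)$ are independent and $\sigma>0$. The action $A_t$ is a measurable function of $y_1,\dots,y_{t-1}$ and an independent random seed. The learner may know the horizon $T$.

The regret of an action sequence $a$ on a set of rounds $U$ is
$$\mathrm{Reg}_U(a)=\sum_{t\in U}\big(\max f_t-f_t(a_t)\big).$$
We write $\mathrm{Reg}_T$ when $U=\{1,\dots,T\}$.

### 2.2 Shift-Invariant Models

We consider two models. In both, the rewards may change arbitrarily fast, but the starting time has no special status.

**Class model.** The environment belongs to a nonempty class $\mathcal F$ with values in $[0,1]$. The class is *shift-invariant*: if $(f_1,f_2,\dots)\in\mathcal F$, then $(f_2,f_3,\dots)\in\mathcal F$. The family $\{f_t:f\in\mathcal F,\ t\ge1\}$ is equicontinuous. We set $B=1$ and
$$R_T=\inf_{\text{learner}}\ \sup_{f\in\mathcal F}\ \mathbb E\,\mathrm{Reg}_T(A).$$

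**Prior model.** The environment is a strictly stationary random sequence with $B^2:=\mathbb E\|f_1\|^2<\infty$. We set $R_T=\inf_{\text{learner}}\mathbb E\,\mathrm{Reg}_T(A)$, where the expectation includes $f$.

A model is *learnable* if $R_T=o(T)$.

**Remark 1.** Equicontinuity is automatic for finite $\mathcal A$. Shift-invariant classes include periodic rewards, rewards driven by a hidden dynamical system with an unknown initial state, and switching or variation budgets imposed on every window. Priors need not be ergodic, and best actions need not be unique.

### 2.3 Related Works

Most lower bounds for non-stationary bandits construct hard instances inside one particular family, such as a variation ball (Besbes et al., 2014). They do not decide whether a given class is learnable. The closest general result is that of Min and Russo (2023). For finitely many actions and a known prior, they bound regret above through the entropy rate of the optimal action, and more generally through a rate-distortion function. Their lower bound concerns a specific family of priors. Sufficiency of zero entropy for a known model is thus essentially due to them and to Exp4 (Auer et al., 2002). Our main result is its necessity for *every* model.

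For Gaussian processes, Bogunovic et al. (2016) proved linear regret under Markov drift. Bardou and Thiran (2025) treat product kernels whose temporal spectrum is a density plus atoms. They prove linear regret when the density is nonzero. When it is zero, they prove sublinear regret under conditions on the decay of the atoms and on spatial regularity, with explicit rates. Our criterion gives no rates. It removes those conditions and the product structure, and it covers singular continuous spectra.

For rewards that do not change, Hanneke and Wang (2024) characterized noisy bandit learnability. Their converse runs the learner on pure noise, a device that we use in Lemma 1. Applied to the whole horizon, it loses a factor $e^{\Theta(T)}$ and says nothing about entropy rates. Our remaining steps are a finite-horizon relative of the fact that the remote past of a finite-valued process has zero entropy (Rokhlin and Sinai, 1961). The choice of scale follows the pattern of the entropy decrement argument of Tao (2016), and we use the selection-bias bound of Russo and Zou (2016).

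## 3 Method

The universal algorithm has two parts: a countable family of base learners, and a rule for selecting among them.

### 3.1 Base Learners

We recall $\mathrm{Exp4}(Q,\lambda)$ for $K$ options, $n$ rounds, losses $\ell_t(i)\in[0,1]$ and a distribution $Q$ on option sequences. In round $t$ it gives each sequence $a$ a weight proportional to
$$Q(a)\exp\Big(-\lambda\sum_{s<t}\hat\ell_s(a_s)\Big).$$
It draws $i_t$ from the resulting law $p_t$ of $a_t$, and sets $\hat\ell_t(i)=\ell_t(i)\mathbf 1\{i_t=i\}/p_t(i)$.

We turn a reward $y$ into the loss $\psi_M(y)=(M-\mathrm{clip}_M(y))/(2M)$, where $\mathrm{clip}_M$ is the projection onto $[-M,M]$.

Fix a countable dense set $\mathcal D\subset\mathcal A$. A *base learner* is specified by a length $n$, a finite set $\mathcal A_0\subset\mathcal D$, a rational distribution $Q$ on $\mathcal A_0^n$, and rationals $\lambda,M>0$. It runs $\mathrm{Exp4}(Q,\lambda)$ on the losses $\psi_M(y_t)$ and restarts every $n$ rounds. Enumerate the base learners, with lengths $n_1=1,n_2,n_3,\dots$.

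### 3.2 Learner Selection Strategy

We treat a slowly growing number of base learners as the arms of a second bandit, as in the bandit-over-bandit scheme of Cheung et al. (2019).

> **Algorithm 1: Universal-Exp4**
>
> **Input:** the horizon $T$.
>
> 1. Let $k$ be the largest integer with $k^2n_1\cdots n_k\le\sqrt T$. Set $m=n_1\cdots n_k$ and $L=\lfloor T/m\rfloor$.
> 2. Start a master Exp4 with $k$ options, $L$ rounds, rate $L^{-1/2}$, and the uniform distribution on the $k$ constant sequences.
> 3. In each of $L$ epochs, let the master choose $i\le k$, and run base learner $i$ afresh for $m$ rounds. Give the master the loss $\psi_{T^{1/8}}(\bar y)$, where $\bar y$ is the average reward of the epoch.
> 4. Play arbitrarily in the remaining rounds.

The algorithm does not use the class, the prior or $\sigma$.

## 4 Regret Analysis

We state the characterization, then the lemmas behind it, and then its Gaussian and quantitative forms. The proofs are in the supplement.

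### 4.1 Preliminary Definitions

In the class model, let $N_T(\varepsilon)$ be the least size of a list of sequences in $\mathcal A^T$ such that every $f\in\mathcal F$ has a listed sequence with $\mathrm{Reg}_T\le\varepsilon T$. Define
$$h(\varepsilon)=\inf_T\frac{\log N_T(\varepsilon)}{T}.$$
Lists can be concatenated, so this infimum is also a limit.

In the prior model, the corresponding quantity is the rate-distortion function
$$h(\varepsilon)=\inf\Big\{\frac{I(f;Z)}{T}:\ T\ge1,\ \ \mathbb E\,\mathrm{Reg}_T(Z)\le\varepsilon T\Big\}.$$
Here $I$ is mutual information, and $Z$ ranges over finitely valued random elements of $\mathcal A^T$ jointly distributed with $f$.

A model has *zero entropy* if $h(\varepsilon)=0$ for all $\varepsilon>0$. In both definitions the actions are chosen with full knowledge of $f$.

An *$\eta$-quantizer* is a measurable map $a\mapsto[a]$ into a finite set $\mathcal A_0\subset\mathcal A$, of size $K$, such that
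$$\mathbb E\sup_a|f_t(a)-f_t([a])|^2\le\eta^2\quad\text{for all }t.$$
In the class model we require this for every $f\in\mathcal F$. Rounding to a fine net in $\mathcal D$ gives an $\eta$-quantizer for any $\eta>0$, by equicontinuity or by dominated convergence.

### 4.2 Characterization of Learnability

**Theorem 1.** *In either model, the following are equivalent.*

1. *The model is learnable.*
2. *The model has zero entropy.*
3. *Algorithm 1 has expected regret $o(T)$, uniformly over $\mathcal F$ in the class model.*

*If they fail, there is $c>0$ with $R_T\ge cT$ for all $T$. For finite $\mathcal A$, they are also equivalent to learnability when every arm is observed in every round with independent $N(0,\sigma^2)$ noise.*

**Remark 2.** Condition 2 does not involve $\sigma$. A model that is learnable at one positive noise level is therefore learnable at all of them. Section 5 shows that the theorem fails without noise, without shift invariance, or without equicontinuity.

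When best arms are unique, the criterion depends on them alone.

**Corollary 1.** *Let $\mathcal A$ be finite.*

1. *Suppose that throughout $\mathcal F$ the best arm beats all others by at least $\gamma>0$. Then $\mathcal F$ is learnable if and only if the number of best-arm sequences of length $T$ is $e^{o(T)}$.*
2. *Suppose that under a stationary prior the best arm $A_t^*$ is almost surely unique. Then the prior is learnable if and only if $(A_t^*)$ has zero entropy rate.*

### 4.3 From a Learner to a Short Description

In Lemmas 1–3, $f$ is any random environment with $\mathbb E\|f_t\|^2\le B^2$ for all $t$. It need not be stationary.

Run a learner on a window of $n$ rounds, divided into consecutive blocks of length $m$. For a block $U$, the *forecast* $F_U$ is the action sequence that the learner would produce on $U$ if it received its true observations before $U$, and fresh $N(0,\sigma^2)$ variables during $U$. Forecasts are side computations and do not affect the run.

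**Lemma 1.** *If the learner has expected regret at most $rn$ on the window, then its forecasts have total expected regret at most $\rho(m,r)\,n$, where*
$$\rho(m,r)=\inf_{M>0}\Big\{e^{mM^2/(2\sigma^2)}\sqrt{2Mr}+\frac{2B^2\sqrt m}{M}\Big\}.$$
*If $f$ takes values in $[0,1]$, one may take $\rho(m,r)=e^{m/(2\sigma^2)}\sqrt{2r}$. In both cases $\rho(m,r)\to0$ as $r\to0$ with $m$ fixed.*

Next fix an $\eta$-quantizer. Introduce the auxiliary observations
$$W_t(a)=f_t(a)+\zeta_t(a),\qquad a\in\mathcal A_0,$$
with independent $\zeta_t(a)\sim N(0,\sigma^2/2)$. For $m$ dividing $T$, let $\Phi(m)=\sum_U I(f;W_U)$, where $U$ runs over the consecutive blocks of length $m$ in $\{1,\dots,T\}$.

**Lemma 2.** *If $m_0\mid m_1\mid\cdots\mid m_J\mid T$, then some $j<J$ satisfies*
$$\Phi(m_j)-\Phi(m_{j+1})\le\frac{KB^2}{\sigma^2J}\,T.$$

**Lemma 3.** *Let $m_0\mid\cdots\mid m_J\mid T$. Suppose that for each $j<J$, each of the consecutive windows of length $m_{j+1}$ has a learner, started at the beginning of that window, with expected regret at most $r_jm_{j+1}$ on it. Suppose also that $\rho(m_j,r_j)\le\varepsilon$ for all $j<J$. Put*
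$$\delta=\frac{KB^2}{\sigma^2J}+\frac{\eta^2}{\sigma^2}.$$
*Then there is a random $Z\in\mathcal A_0^T$ with*
$$I(f;Z)\le\delta T,\qquad \mathbb E\,\mathrm{Reg}_T(Z)\le(\varepsilon+\eta+\sigma\sqrt\delta)\,T.$$

**Remark 3.** At the scale found by Lemma 2, a block shares little information with the earlier part of its window. The forecast for the block is computed from that earlier part, and it is accurate by Lemma 1. The forecast itself may still carry much information about $f$, for instance in how it breaks ties. Lemma 3 removes this excess by resampling the forecast given $W_U$.

The last lemma turns information bounds into lists.

**Lemma 4.** *In the class model, suppose that every finitely supported distribution on $\mathcal F$ admits a finitely valued $Z$ with $I(f;Z)\le\delta T$ and $\mathbb E\,\mathrm{Reg}_T(Z)\le\varepsilon T$. Partition $\{f_t:f\in\mathcal F,\ t\ge1\}$ into $P$ cells of diameter at most $\varepsilon/2$. Then*
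$$\log N_T(3\varepsilon)\le2\delta T+\log(1+4T\log P).$$

A finite partition exists by the Arzelà–Ascoli theorem.

### 4.4 Gaussian Process Priors

Let $f$ be a Gaussian process, stationary in $t$, with paths continuous in $a$. Then $B<\infty$ by Fernique's theorem. For $a,a'\in\mathcal A$, let $\nu_{a,a'}$ be the spectral measure of the centered contrast $D_t=f_t(a)-f_t(a')-\mathbb E[f_t(a)-f_t(a')]$. It is the measure on the circle defined by
$$\mathbb E[D_sD_{s+t}]=\int e^{\mathrm it\theta}\,d\nu_{a,a'}(\theta).$$

**Theorem 2.** *The prior is learnable if and only if every $\nu_{a,a'}$ is singular with respect to Lebesgue measure. The zero measure counts as singular.*

**Remark 4.** For a product kernel $k_{\mathcal A}(a,a')\,k(t-t')$ with nonconstant $k_{\mathcal A}$, the criterion is that the spectral measure of $k$ on the integers is singular. Every purely atomic spectrum qualifies, however slowly its weights decay. Algorithm 1 learns all these priors without knowing either kernel.

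### 4.5 The Quantitative Relation

Let $\log^*x$ be the number of applications of $\log_2$ needed to bring $x$ to at most 1.

**Theorem 3.** *Consider the class model.*

1. *Let $|\mathcal A|=K$, $\alpha\in[0,1)$ and $\varepsilon\in(0,1)$. There is $C=C(K,\sigma,\alpha,\varepsilon)$ with the following property. If $R_n\le\Lambda n^\alpha$ for all $n\le T$, where $\Lambda\ge1$ and $\log^*\Lambda<\log^*T$, then*
$$\log N_T(\varepsilon)\le\frac{CT}{\log^*T-\log^*\Lambda}.$$
2. *There are $c,C>0$, depending only on $\sigma$, such that for every sufficiently large $T$ some two-armed shift-invariant class satisfies*
$$R_T\le C(\log^*T)^2\qquad\text{and}\qquad\log N_T(1/48)\ge\frac{cT}{\log^*T}.$$

**Remark 5.** The class in part 2 satisfies the hypothesis of part 1 with $\alpha=0$ and $\Lambda=C(\log^*T)^2$, so the two bounds match up to constants. Entropy thus decides learnability exactly, but at a finite horizon it can be nearly maximal while regret is nearly constant.

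## 5 Examples

### 5.1 Applying the Criterion

**Polynomial and chaotic phases.** Suppose that the better of two arms is determined by whether the fractional part of $p(t)$ is below $1/2$, for an unknown real polynomial $p$ of bounded degree. The rewards are otherwise arbitrary. The coefficients can be taken in $[0,1]$. The hyperplanes $p(t)\in\frac12\mathbb Z$, $t\le T$, cut this cube into polynomially many faces, so the class is learnable.

If $p(t)$ is replaced by $2^tx$ with $x$ unknown, all binary sequences occur. By Corollary 1, no shift-invariant class with these best arms and a fixed positive gap is learnable, whatever hints about $x$ its rewards contain.

**Learnable worlds with no seasonal component.** For every $\beta<1/2$ there is a singular probability measure with Fourier coefficients $O(|t|^{-\beta})$ (Wiener and Wintner, 1938). After symmetrization, it gives a learnable Gaussian prior whose correlations decay to zero polynomially. A nonzero square-summable temporal kernel has a spectral density, so it gives linear regret. The critical decay exponent is therefore $1/2$.

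### 5.2 The Assumptions Are Needed

**Noise.** Let $\sigma=0$ and $f_t(a)=b_{t+1}/3+\mathbf 1\{a=b_t\}/6$, for an arbitrary binary sequence $b$. Each reward reveals the next best arm. Regret is bounded, although the entropy is positive.

**Shift invariance.** Codes of growing length, anchored at round 1, give bounded regret together with $\log N_T(\varepsilon)=\Omega(T)$. The details are at the end of Supplement D.

**Equicontinuity.** Take all time-constant continuous functions $[0,1]\to[0,1]$ that equal 1 on a set of measure at least $1/2$. A finite-armed algorithm run on $\lceil\log_2T\rceil$ random actions learns this class. Yet some member vanishes on any given finite set, so $N_T(1/2)=\infty$.

## 6 Discussion

We have shown that a shift-invariant world can be tracked from noisy rewards exactly when its near-optimal actions have zero entropy. For Gaussian processes this is a condition on the spectrum.

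We close with three possible extensions. First, Algorithm 1 is not computationally practical, and it would be useful to know which zero-entropy models can be learned efficiently. Second, our converse uses Gaussian noise, both in a change of measure and in splitting the noise in two. The noise laws for which the criterion holds remain to be classified. Third, we assume that actions do not affect the world. Contexts and controlled states would require a different notion of entropy.

---

# Supplementary Material

We use two standard facts. First, if $X_1,\dots,X_p$ are conditionally independent given $f$, then
$$I(f;X_1,\dots,X_p)\le\sum_iI(f;X_i).\tag{1}$$
This is the argument of Cover and Thomas (2006, Lemma 7.9.2). In time-varying bandits it was applied to consecutive blocks by Bogunovic et al. (2016) and to residue classes by Cai et al. (2021, Lemma 1).

Second, suppose that for each fixed $z$ the variable $g(X,z)$ is centered Gaussian with variance at most $v$. Then, for any finitely valued $Z$,
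$$\mathbb E\,g(X,Z)\le\sqrt{2v\,I(X;Z)}\tag{2}$$
(Russo and Zou, 2016). Indeed, the Donsker–Varadhan inequality gives $s\,\mathbb Eg(X,Z)\le I(X;Z)+s^2v/2$ for all $s>0$.

## A Proofs of the Lemmas

### A.1 Proof of Lemma 1

Fix a block $U$, and condition on an $f$ with $\|f_t\|\le M$ for all $t\in U$. Consider the seed and the observations up to the end of $U$. Their law in the forecast run has density
$$\mathcal L=\prod_{t\in U}\frac{\varphi_\sigma(y_t)}{\varphi_\sigma(y_t-f_t(A_t))}$$
with respect to their law in the true run, where $\varphi_\sigma$ is the $N(0,\sigma^2)$ density.

Given the past, the square of the $t$-th factor has mean $\exp(f_t(A_t)^2/\sigma^2)$. Hence $\mathbb E[\mathcal L^2\mid f]\le e^{mM^2/\sigma^2}$. Since $0\le\mathrm{Reg}_U\le2Mm$, Cauchy–Schwarz gives
$$\mathbb E[\mathrm{Reg}_U(F)\mid f]=\mathbb E[\mathcal L\,\mathrm{Reg}_U(A)\mid f]\le e^{mM^2/(2\sigma^2)}\sqrt{2Mm\,\mathbb E[\mathrm{Reg}_U(A)\mid f]}.$$
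Average over $f$ and sum over the $n/m$ blocks. By concavity of the square root, these terms total at most $n\,e^{mM^2/(2\sigma^2)}\sqrt{2Mr}$.

The event $\max_{t\in U}\|f_t\|>M$ has probability at most $mB^2/M^2$. The regret of round $t$ is at most $2\|f_t\|$, so by Cauchy–Schwarz this event contributes at most $2B^2\sqrt m/M$ per round. For $[0,1]$-valued $f$ and $M=1$, the event is empty.

For the last claim, choose $M$ large and then let $r\to0$. ∎

### A.2 Proof of Lemma 2

By (1) and the capacity bound for the Gaussian channel,
$$\Phi(m_0)\le\sum_{t\le T}\sum_{a\in\mathcal A_0}I(f;W_t(a))\le\frac{TK}2\log\Big(1+\frac{2B^2}{\sigma^2}\Big)\le\frac{TKB^2}{\sigma^2}.$$
The $J$ differences $\Phi(m_j)-\Phi(m_{j+1})$ sum to at most $\Phi(m_0)$. One of them is at most their average. ∎

### A.3 Proof of Lemma 3

Take $j$ from Lemma 2. Windows now have length $m_{j+1}$ and blocks have length $m_j$.

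**Step 1 (couple the learner to $W$).** Run the given learner on each window, with observations
$$y_t=f_t(A_t)+\zeta_t([A_t])+\zeta'_t,$$
where the $\zeta'_t\sim N(0,\sigma^2/2)$ are independent. Given $f$ and the past, the total noise is $N(0,\sigma^2)$, so this is a valid run. By Lemma 1, the forecasts satisfy $\mathbb E\,\mathrm{Reg}_T(F)\le\varepsilon T$. After quantization,
$$\mathbb E\,\mathrm{Reg}_T([F])\le(\varepsilon+\eta)T.\tag{3}$$

**Step 2 (forecasts say little about their own block).** Fix a window $V$ with blocks $U_1,\dots,U_p$. Let $G_k$ consist of the learner's seed, the artificial noise used for the forecasts, and all values of $W$ and $y$ on $U_1\cup\dots\cup U_{k-1}$. Then $G_1$ is independent of $f$, and $F_{U_k}$ is a function of $G_k$.

Given $f$, the variables $W_{U_k}$ and $G_k$ are independent. Expanding $I(W_{U_k};f,G_k)$ in two ways gives
$$I(W_{U_k};G_k)=I(f;W_{U_k})-I(f;W_{U_k}\mid G_k).\tag{4}$$
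By the chain rule,
$$I(f;W_V)\le I(f;G_{p+1})=\sum_kI(f;W_{U_k}\mid G_k)+\sum_k\sum_{t\in U_k}I(f;y_t\mid H_t),\tag{5}$$
where $H_t=(G_k,W_{U_k},(y_s)_{s\in U_k,\,s<t})$.

The variable $H_t$ determines $A_t$ and $W_t([A_t])$. Moreover,
$$y_t-W_t([A_t])=e_t+\zeta'_t,\qquad e_t=f_t(A_t)-f_t([A_t]),$$
and $\zeta'_t$ is independent of $(f,H_t)$. Therefore
$$I(f;y_t\mid H_t)\le\mathbb E\,\mathrm{KL}\big(N(e_t,\sigma^2/2)\,\big\|\,N(0,\sigma^2/2)\big)=\frac{\mathbb Ee_t^2}{\sigma^2}\le\frac{\eta^2}{\sigma^2}.$$

Combining this with (4) and (5),
$$\sum_kI(W_{U_k};G_k)\le\sum_kI(f;W_{U_k})-I(f;W_V)+\frac{|V|\eta^2}{\sigma^2}.$$
Summing over windows and using data processing, we obtain
$$\sum_UI(W_U;[F_U])\le\Phi(m_j)-\Phi(m_{j+1})+\frac{T\eta^2}{\sigma^2}\le\delta T.\tag{6}$$

**Step 3 (resample).** For each block $U$, use fresh randomness to draw $Z_U$ from the conditional law of $[F_U]$ given $W_U$. Then $(W_U,Z_U)$ has the same law as $(W_U,[F_U])$, and $(f,\zeta_U)\to W_U\to Z_U$ is a Markov chain.

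The $Z_U$ are conditionally independent given $f$. So (1) and (6) give
$$I(f;Z)\le\sum_UI(f;Z_U)\le\sum_UI(W_U;Z_U)\le\delta T.$$

**Step 4 (bound the regret).** The forecast $F_U$ is independent of $\zeta_U$. Hence
$$\mathbb E\sum_{t\in U}f_t([F_t])=\mathbb E\sum_{t\in U}W_t([F_t])=\mathbb E\sum_{t\in U}W_t(Z_t)=\mathbb E\sum_{t\in U}f_t(Z_t)+\mathbb E\sum_{t\in U}\zeta_t(Z_t).$$
By (2) with $v=|U|\sigma^2/2$, the last term is at most
$$\sigma\sqrt{|U|\,I(\zeta_U;Z_U)}\le\sigma\sqrt{|U|\,I(W_U;Z_U)}.$$
By Cauchy–Schwarz and (6), these terms sum to at most $\sigma\sqrt\delta\,T$. Adding (3) completes the proof. ∎

### A.4 Proof of Lemma 4

Classify environments by the cells containing $f_1,\dots,f_T$, and choose one representative of each nonempty type. There are at most $P^T$ representatives. Say that a sequence *covers* a representative if its regret on it is at most $2\varepsilon T$.

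Let $f$ be uniform on any nonempty set of representatives, and take $Z$ from the hypothesis. By Markov's inequality, $Z$ covers $f$ with probability at least $1/2$. Let $p$ be the probability of the same event when $f$ and $Z$ are drawn independently from their marginals. Data processing gives
$$\delta T\ge\tfrac12\log(1/p)-\log2,$$
so $p\ge e^{-2\delta T}/4$. Some fixed sequence therefore covers at least this fraction of the set.

Apply this repeatedly to the representatives not yet covered. None remain after $\lfloor4e^{2\delta T}T\log P\rfloor+1$ steps. Replacing a representative by another environment of its type changes the regret of any sequence by at most $\varepsilon T$. ∎

## B Proof of Theorem 1

Restarting shows that $R_{S+T}\le R_S+R_T$. By Fekete's lemma, $R_T/T$ converges to its infimum. Thus either $R_T=o(T)$, or $R_T\ge cT$ for all $T$ and some $c>0$. The implication $3\Rightarrow1$ is immediate.

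### B.1 Learnability Implies Zero Entropy

Fix $\varepsilon,\delta_0>0$. Choose $\eta$ small, then an $\eta$-quantizer, and then $J$ large, so that the $\delta$ of Lemma 3 satisfies $\delta\le\delta_0$ and $\eta+\sigma\sqrt\delta\le\varepsilon$.

Set $m_0=1$. Given $m_j$, choose a multiple $m_{j+1}$ so large that $r_j=(R_{m_{j+1}}+1)/m_{j+1}$ satisfies $\rho(m_j,r_j)\le\varepsilon$. This is possible because $R_n=o(n)$.

In the prior model, stationarity shows that a learner that is good on the first window is equally good on every window. Lemma 3 gives $h(2\varepsilon)\le\delta_0$.

In the class model, shift invariance shows that a near-minimax learner has regret at most $r_jm_{j+1}$ on every window of every $f\in\mathcal F$. So Lemma 3 applies to every finitely supported distribution on $\mathcal F$ and every multiple $T$ of $m_J$. Applying Lemma 4 and letting $T\to\infty$ gives $h(6\varepsilon)\le2\delta_0$.

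Since $\varepsilon$ and $\delta_0$ are arbitrary, the entropy is zero.

Now suppose that $\mathcal A$ is finite and all $K$ arms are observed. Lemma 1 holds with the exponent multiplied by $K$. In Lemma 3, take $\eta=0$ and give the learner the vector $W_t+\zeta'_t$, where $\zeta'_t$ has independent $N(0,\sigma^2/2)$ coordinates. The last sum in (5) then vanishes, and the rest is unchanged. So learnability with full observations also implies zero entropy. It is clearly implied by bandit learnability.

### B.2 Zero Entropy Implies That Algorithm 1 Learns

**Step 1 (the Exp4 bound).** For any fixed loss table and any distribution $Q'\ll Q$,
$$\mathbb E\sum_t\ell_t(i_t)-\mathbb E_{a\sim Q'}\sum_t\ell_t(a_t)\le\frac{\mathrm{KL}(Q'\|Q)}\lambda+\frac{\lambda Kn}2.\tag{7}$$
To see this standard bound, let $\hat L(a)=\sum_t\hat\ell_t(a_t)$. The Donsker–Varadhan inequality and $e^{-x}\le1-x+x^2/2$ for $x\ge0$ give
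$$-\lambda\mathbb E_{Q'}\hat L-\mathrm{KL}(Q'\|Q)\le\log\mathbb E_Qe^{-\lambda\hat L}\le-\lambda\sum_t\ell_t(i_t)+\frac{\lambda^2}2\sum_t\frac1{p_t(i_t)}.$$
Taking expectations yields (7).

We also have $|y-\mathrm{clip}_M(y)|\le y^2/(4M)$. Apply (7) conditionally on the noise, with $\ell_t(a)=\psi_M(f_t(a)+\xi_t)$. For each fixed $f$, a base learner then satisfies
$$\mathbb E\,\mathrm{Reg}_n(A)\le\mathbb E_{a\sim Q'}\mathrm{Reg}_n(a)+\frac{2M\,\mathrm{KL}(Q'\|Q)}\lambda+M\lambda Kn+\sum_{t\le n}\frac{\|f_t\|^2+\sigma^2}{2M}.\tag{8}$$

**Step 2 (a good base learner exists).** Fix $\varepsilon>0$ and an $\varepsilon$-quantizer into $\mathcal D$. Choose positive rationals $M\ge(B^2+\sigma^2)/(2\varepsilon)$ and $\lambda\le\varepsilon/(MK)$.

In the class model, choose $n$ with $\log N_n(\varepsilon)\le n\varepsilon\lambda/(2M)$. Let $Q$ be uniform on the quantized list, and let $Q'$ be the point mass at its best element for $f$.

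In the prior model, choose $n$ and $Z$ with $\mathbb E\,\mathrm{Reg}_n(Z)\le\varepsilon n$ and $I(f;Z)<n\varepsilon\lambda/(2M)$. Let $Q'$ be the law of $[Z]$ given $f$. If $Q$ is the marginal law of $[Z]$, then $\mathbb E\,\mathrm{KL}(Q'\|Q)\le I(f;Z)$. A sufficiently close rational $Q$ with the same support keeps this below $n\varepsilon\lambda/(2M)$.

In both cases (8) gives expected regret at most $5\varepsilon n$. The same bound holds after each restart, by shift invariance or stationarity. Call this base learner $i$.

**Step 3 (the master competes with it).** For large $T$ we have $k\ge i$, and then $n_i$ divides $m$. Condition on $f$, the noise and the seeds of all base learners in all epochs. The master then faces a fixed loss table. By (7), its expected clipped reward falls short of that of base learner $i$ by at most
$$2T^{1/8}m\,(\log k+k/2)\sqrt L\le3T^{1/8}k\sqrt{mT}\le3T^{7/8}.$$
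Since $m\bar y^2\le\sum y_t^2$ in each epoch, removing the clipping costs at most $(B^2+\sigma^2)T^{7/8}/2$. The leftover rounds cost at most $2B\sqrt T$.

The regret of Algorithm 1 is thus at most $5\varepsilon T+O(T^{7/8})$ for all large $T$, uniformly over $\mathcal F$ in the class model. Since $\varepsilon$ is arbitrary, it is $o(T)$. ∎

### B.3 Proof of Corollary 1

Let $K=|\mathcal A|$ and $\kappa(p)=H_2(p)+p\log K$, where $H_2$ is the binary entropy.

For part 1, let $p_T$ be the number of best-arm sequences of length $T$. A sequence with regret at most $\varepsilon T$ differs from the best-arm sequence in at most $\varepsilon T/\gamma$ places. For $\varepsilon\le\gamma/2$, counting Hamming balls gives
$$N_T(\varepsilon)\le p_T\le N_T(\varepsilon)\,e^{T\kappa(\varepsilon/\gamma)}.$$
So zero entropy is equivalent to $\log p_T=o(T)$.

For part 2, a zero entropy rate gives zero entropy by taking $Z=A^*$. Conversely, take $T$ and $Z$ with $I(f;Z)\le\varepsilon T$ and $\mathbb E\,\mathrm{Reg}_T(Z)\le\varepsilon T$. Let $\Gamma>0$ be the gap between the two best arms in round 1. The average over $t$ of $\Pr(Z_t\ne A^*_t)$ is at most
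$$p(\varepsilon)=\Pr(\Gamma\le\sqrt\varepsilon)+\sqrt\varepsilon,$$
which tends to 0 with $\varepsilon$. For small $\varepsilon$, Fano's inequality gives $H(A^*_{1:T})/T\le\varepsilon+\kappa(p(\varepsilon))$. The entropy rate equals $\inf_TH(A^*_{1:T})/T$, so it is zero. ∎

## C Proof of Theorem 2

By Theorem 1, it suffices to decide when the entropy is zero. Extend $f$ to a stationary process on $\mathbb Z$. Spectral densities are taken with respect to $d\theta/2\pi$.

### C.1 Singular Spectra

We use Szegő's theorem (Simon, 2005, Chapter 2). It states that if a finite positive measure on the circle has absolutely continuous part with density $w$, then its $T\times T$ Toeplitz matrices $\Sigma_T$ satisfy
$$\frac1T\log\det\Sigma_T\to\int\log w\,\frac{d\theta}{2\pi},$$
whatever the singular part.

Take an $\eta$-quantizer, an action $a_0\in\mathcal A_0$ and $s>0$. Let $Z_t$ maximize
$$f_t(a)-f_t(a_0)+s\,\omega_t(a)$$
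over $a\in\mathcal A_0$, where the $\omega_t(a)$ are independent standard Gaussians. The expected regret per round is at most $\eta+2sK$, which can be made arbitrarily small.

Let $\Sigma_{a,T}$ be the Toeplitz matrix of $\nu_{a,a_0}$. By data processing and (1),
$$I(f;Z_{1:T})\le\sum_{a\in\mathcal A_0}\tfrac12\log\det(\mathrm{Id}+s^{-2}\Sigma_{a,T}).$$
Each matrix on the right is the Toeplitz matrix of $d\theta/2\pi+s^{-2}\nu_{a,a_0}$, whose absolutely continuous part has density 1. The sum is therefore $o(T)$, and the entropy is zero.

### C.2 Non-Singular Spectra

**Step 1 (extract white noise).** Suppose that the absolutely continuous part of $\nu_{a,a'}$ has a nonzero density $w$, which we may take to be even. Choose a symmetric Borel set $S$ of positive Lebesgue measure on which $w>0$ and the singular part has no mass.

Write $D_t=\int e^{\mathrm it\theta}d\Xi(\theta)$ for the spectral representation, and define
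$$X_t=\int_Se^{\mathrm it\theta}w(\theta)^{-1/2}\,d\Xi(\theta)+X'_t.$$
Here $X'$ is an independent centered stationary Gaussian sequence with spectral density $\mathbf 1_{S^c}$.

The sequence $X$ is real and has spectral density 1, so it is i.i.d. $N(0,1)$. It is jointly Gaussian and jointly stationary with $f$, and
$$\mathbb E[D_tX_t]=\int_S\sqrt w\,\frac{d\theta}{2\pi}>0.$$
Hence $u(b)=\mathrm{Cov}(f_t(b),X_t)$ is a nonconstant continuous function of $b\in\mathcal A$ that does not depend on $t$. The random function $g_t=f_t-X_tu$ is independent of $X_t$.

**Step 2 (the white noise has value).** The function $\Psi(x)=\mathbb E\max(g_1+xu)$ is convex. Its slopes at $+\infty$ and $-\infty$ are $\max u$ and $\min u$, so it is not affine. Since $X_1$ has full support, Jensen's inequality is strict:
$$c:=\mathbb E\max f_1-\Psi(0)=\mathbb E\Psi(X_1)-\Psi(0)>0.$$

**Step 3 (using it costs information).** Let $Z$ be finitely valued and jointly distributed with $f$. Couple it so that $X\to f\to Z$ is a Markov chain. Since the $X_t$ are independent,
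$$\sum_{t\le T}I(X_t;Z_t)\le I(X_{1:T};Z)\le I(f;Z).$$
By (2),
$$\mathbb Ef_t(Z_t)\le\Psi(0)+\mathbb E[X_tu(Z_t)]\le\Psi(0)+\|u\|\sqrt{2I(X_t;Z_t)}.$$
Averaging over $t$ gives
$$\frac{\mathbb E\,\mathrm{Reg}_T(Z)}T\ge c-\|u\|\sqrt{2I(f;Z)/T}.$$
Therefore $h(c/2)\ge c^2/(8\|u\|^2)>0$. ∎

## D Proof of Theorem 3

### D.1 Upper Bound

Let $\varepsilon_1=\varepsilon/7$ and $d=\log^*T-\log^*\Lambda$. Constants below depend only on $K,\sigma,\alpha,\varepsilon$. If $d$ is below a constant, the bound $\log N_T\le T\log K$ suffices. So assume that $d$ is large.

Let $m_0$ be the least power of two that is at least $\max(\Lambda,C_0)$. Set
$$m_{j+1}=2^{2^{m_j}},\qquad r_j=2\Lambda m_{j+1}^{\alpha-1}.$$
Since $\Lambda\le m_j$, a large constant $C_0$ ensures that for all $j$,
$$e^{m_j/(2\sigma^2)}\sqrt{2r_j}\le\varepsilon_1\qquad\text{and}\qquad m_j\le\varepsilon_1m_{j+1}.$$

Let $J$ be the largest index with $m_{J+1}\le T$. We have $\log^*m_j\le\log^*\Lambda+2j+O(1)$, so $J\ge d/2-O(1)\ge d/3$.

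Apply Lemma 3 with $\eta=0$, at the largest multiple $T'\le T$ of $m_J$. Here $\delta=K/(\sigma^2J)$, and $\sigma\sqrt\delta\le\varepsilon_1$ because $d$ is large. Lemma 4, with $P\le\lceil1/\varepsilon_1\rceil^K$, gives
$$\log N_{T'}(6\varepsilon_1)\le\frac{2KT}{\sigma^2J}+\log(1+4T\log P)\le\frac{CT}d.$$
The last inequality uses $d\le\log^*T$. The remaining $T-T'\le\varepsilon_1T$ rounds can be filled arbitrarily, so the same bound holds for $\log N_T(\varepsilon)$. ∎

### D.2 Lower Bound

We interleave $J$ codes on the residue classes modulo $J+1$. All of them announce the same future best arms, on rapidly growing time scales.

**Step 1 (codes).** Fix an integer $q=q(\sigma)$ so large that for all $k\ge1$,
$$qk\,8^ke^{-qk/32}<1\qquad\text{and}\qquad qk\,8^ke^{-qk/(1152\sigma^2)}\le2^{-k}.\tag{9}$$
For $\ell=qk$, there is a code $c_k:\{0,1\}^k\to\{0,1\}^\ell$ with the following property, a robust form of comma-freeness (Golomb et al., 1958).

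> For all messages $v,v',v''$ and $0\le s<\ell$, symbols $s+1,\dots,s+\ell$ of $c_k(v')c_k(v'')$ differ from $c_k(v)$ in at least $\ell/4$ places, unless $s=0$ and $v=v'$.

To see this, choose all code bits independently and uniformly. Outside the excluded case, each of the $\ell$ comparisons involves two distinct bits, so the mean distance is $\ell/2$. Each bit enters at most two comparisons, so the squared influences sum to at most $4\ell$. McDiarmid's inequality bounds the failure probability by $e^{-\ell/32}$. A union bound over the at most $\ell8^k$ cases and (9) prove existence.

**Step 2 (the class).** Let $J=\log^*T$, $\tau=J+1$, $k_1=1$, $k_{j+1}=2^{k_j}$ and $\ell_j=qk_j$. Then $k_{J+1}\ge T$.

For $b\in\{0,1\}^{\mathbb Z}$, the best arm at time $t\in\mathbb Z$ will be $b_{\lfloor t/(q\tau)\rfloor}$. A *group* is an interval $[i\tau,(i+1)\tau)$. A *$j$-frame* is an interval $[i\tau\ell_j,(i+1)\tau\ell_j)$. Each $j$-frame contains $\ell_j$ groups and uses $k_j$ bits of $b$.

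Define symbols $x_t$ as follows.

- At times $t\equiv0\pmod\tau$, put the marker $x_t=2$.
- For $1\le j\le J$, at the $\ell_j$ times $t\equiv j\pmod\tau$ of each $j$-frame, write the $c_{k_j}$-codeword of the bits of the *next* $j$-frame.

Set
$$f_t(a)=\frac{x_t}3+\frac16\,\mathbf 1\{a=b_{\lfloor t/(q\tau)\rfloor}\},\qquad a\in\{0,1\}.\tag{10}$$
Let $\mathcal F$ contain $(f_{\theta+t})_{t\ge1}$ for all $b$ and all $\theta\in\mathbb Z$. This class is shift-invariant.

**Step 3 (entropy).** Take $\theta=-1$ and $b$ uniformly random. The horizon contains $k=\lfloor T/(q\tau)\rfloor$ complete stretches of length $q\tau$, with independent best arms. For large $T$ we have $k\ge T/(2q\tau)$.

By Hoeffding's inequality, a fixed action sequence makes at most $kq\tau/4$ mistakes on these stretches with probability at most $e^{-k/8}$. Regret at most $T/48$ means at most $T/8\le kq\tau/4$ mistakes. Hence
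$$\log N_T(1/48)\ge\frac k8\ge\frac T{16q\tau}.$$

**Step 4 (finding the markers).** The learner computes $z_t=3y_t-1/4$. In its own time index,
$$z_t=x_t+e_t+3\xi_t,\qquad|e_t|\le1/4,$$
whichever arm it plays.

In round $t$, let $n=\lfloor(t-1)/\tau\rfloor$. The learner sums $z$ over each residue class of the first $n\tau$ rounds, and declares the class with the largest sum to be the markers. The true marker sum exceeds any other sum by at least $n/2$ plus an $N(0,18\sigma^2n)$ variable. The error probability is therefore at most $\tau e^{-n/(144\sigma^2)}$. Summed over all rounds, this is $O(\tau^2)$.

**Step 5 (decoding).** If $n\le2q$, the learner plays arbitrarily. This concerns at most $3q\tau$ rounds.

Otherwise it takes the largest $j\le J$ with $2\ell_j<n$. Write $\ell=\ell_j$ and $c=c_{k_j}$. At least $n-1\ge2\ell$ complete groups precede the current one. The learner reads $z$ at residue $j$ in the last $2\ell$ of them.

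If the markers are correct, the underlying word consists of the last $\ell-s$ symbols of some $c(v_0)$, all of $c(v_1)$, and the first $s$ symbols of $c(v_2)$. Here $0\le s<\ell$ is the number of completed groups in the current $j$-frame. The current best arm is bit $\lfloor s/q\rfloor+1$ of $v_1$. The learner chooses $(s,v_0,v_1,v_2)$ by least squares and plays that bit.

By Step 1, any candidate with a wrong pair $(s,v_1)$ differs from the true word on a set $S$ of at least $\ell/4$ positions. It fits at least as well as the true word only if
$$\sum_{i\in S}(2x_i-1)(z_i-\tfrac12)\le0.$$
This forces $\sum_{i\in S}3(2x_i-1)\xi_i\le-|S|/4$. The latter event does not depend on the learner's actions, and its probability is at most $e^{-|S|/(288\sigma^2)}\le e^{-\ell/(1152\sigma^2)}$. By a union bound and (9), the probability that the markers are correct but the arm is wrong is at most $2^{-k_j}$.

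Level $j$ is used only while $n\le2\ell_{j+1}$. For $j=J$ this holds because $T\le k_{J+1}$. So it is used in at most $3q\tau\,2^{k_j}$ rounds, and it causes at most $3q\tau$ mistakes in expectation. Adding the $J$ levels, the initial rounds and the marker errors gives
$$R_T=O(\tau^2)=O\big((\log^*T)^2\big).\qquad∎$$

### D.3 A Counterexample Without Shift Invariance

Divide the positive integers into frames, with frame $i$ made of $i$ stretches of length $q$. The best arm is constant on each stretch. It is arbitrary on the first $i-1$ stretches and equals 0 on the last. Let the symbols $x_t$ of frame $i$ be the $c_i$-codeword of the $i$ free bits of frame $i+1$, and define rewards as in (10).

The decoding argument of Step 5 recovers these bits with error probability at most $2^{-i}$. The total regret is at most $\sum_iq(i+1)2^{-i}<\infty$. The first $T$ rounds contain $T/q-O(\sqrt T)$ free stretches, so the argument of Step 3 gives $\log N_T(1/48)=\Omega(T)$. ∎
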